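# Exact Asymptotic Efficiency of Two-Stage Additive Testing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Each of $n$ items is active independently with probability $p$, an active item carries an arbitrary positive real amount, and a noiseless test returns the total amount in a pool. Let $E_+(n,p)$ be the least expected number of tests with which two stages reconstruct all amounts without error. We determine its asymptotic behavior, including the constant, for all $p\ge n^{-1-o(1)}$. If $np/\ln n\to\infty$, then**
$$E_+(n,p)\sim 2np\,\max\left\{\frac1{1+p},\ \frac{\ln(1/p)}{\ln np}\right\},$$
**while $E_+(n,1/n)\sim(\ln n/\ln\ln n)^2$. Decoding is by linear programming. For $p\ge n^{-1/2}$, pools are asymptotically as efficient as tests with arbitrary real coefficients. For $k\to\infty$ and $k\le n/2$, we also find the threshold dimension at which a 0/1-polytope with $n$ vertices can have almost all $k$-sets of vertices as simplex faces. In particular, there are 0/1-polytopes in $\mathbb R^m$ with $m^2$ vertices in which almost all sets of $(1/2-o(1))m$ vertices span faces.**

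***Index Terms*—Coin weighing, linear programming, neighborly polytopes, nonnegative sparse recovery, pool testing, two-stage algorithms.**

## I. INTRODUCTION

Pool testing finds the active members of a population by testing subsets, called pools. Often the tests must be run in a few parallel stages and the final answer must be certain. Berger and Levenshtein [1] studied the expected number of tests under these requirements. They described a test as an inner product of the unknown vector with a pool, and listed three choices of arithmetic: real, modulo 2, and disjunctive. For two stages of disjunctive tests they found the order of the optimum over a wide range of the activity probability $p$. It is $np\ln n$ when $p=n^{-\beta}$, $0<\beta<1$. Mézard and Toninelli [21] later found the constant for $\beta<1/2$.

We solve the corresponding problem for real arithmetic. An active item carries an unknown positive amount, such as a concentration, and a test reports the sum over the pool. As in [1], the tests are ideal. We claim no robustness to measurement error.

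Two lines of earlier work are close to ours. The first is coin weighing [4], [9], [18]. To find $k=n^{1-\beta}$ items of amount one nonadaptively, about $2k\ln(n/k)/\ln k$ pools are necessary [6]. This number suffices with exhaustive search [11], [14], and Hahn-Klimroth and Müller [15] come within a constant factor of it in polynomial time. For real amounts, $O(k\ln n/\ln k)$ pools are known to suffice, either nonconstructively [3] or with many adaptive stages [5]. These nonadaptive designs distinguish the unknown vector from other *sparse* vectors. In the setting of [1] the number of active items has no prior bound, so dense alternatives must be excluded as well.

The second line studies when a linear system has only one nonnegative solution. Donoho and Tanner [7] related this to faces of polytopes. With real coefficients, cyclic polytopes give uniqueness from $2k+1$ equations, whereas Gaussian matrices need about $2k\ln(n/k)$ in the above range [8]. For binary matrices, the published bounds known to us are also of order $k\ln(n/k)$ [17], [20].

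We show that well-chosen pools avoid this logarithm. When $np/\ln n\to\infty$, the optimum is the larger of two lower bounds, one from cyclic polytopes and one from coin weighing. For smaller $p$, down to $n^{-1-o(1)}$, it is governed by the whole upper tail of the number of active items. Section II gives the definitions and outlines the results.

## II. DEFINITIONS, NOTATION, AND MAIN RESULTS

Let $N_n=\{1,\dots,n\}$. The unknown vector is $x\in\mathbb R_+^n$, and its support $X$ is the set of *active* items. In the Bernoulli $p$-scheme, $0<p<1$, each item belongs to $X$ independently with probability $p$. We write $K=|X|$ and $k=np$. Nothing is assumed about the positive entries of $x$.

The first stage is a binary $m\times n$ matrix $A$ whose rows are the pools. Its result is the *syndrome* $Ax$. For any real matrix $A$, put
$$Q=\{z\in\mathbb R_+^n: Az=Ax\}.$$
Let $\overline X$ be the union of the supports of the vectors in $Q$, and let $d=\dim Q$. Denote by $A_Y$ the submatrix formed by the columns in $Y$.

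*Lemma 1:*

(a) The set $\overline X$ and the number $d=d(A,X)$ depend only on $A$ and $X$. The set $\overline X$ increases with $X$, and $d=|\overline X|-\operatorname{rank}A_{\overline X}$.

(b) A second stage that distinguishes all members of $Q$ needs $d$ tests, and $d$ individual tests suffice.

(c) We have $d=0$ if and only if the columns of $A_X$ are linearly independent and the row space of $A$ contains a vector that is zero on $X$ and positive elsewhere.

*Proof:* Let $C_X=\{v\in\ker A: v_i\ge0\text{ for }i\notin X\}$. Then $Q-x\subseteq C_X$, and for each $v\in C_X$ we have $x+\varepsilon v\in Q$ for small $\varepsilon>0$. Thus $\overline X$ consists of $X$ and the supports of the members of $C_X$.

By convexity, some point of $Q$ has support $\overline X$. Near that point, $Q$ coincides with a translate of $\ker A_{\overline X}$. This proves (a). Fewer than $d$ linear forms cannot be injective on an open part of this translate, while some $d$ coordinates are injective on all of it. This proves (b).

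Finally, $d=0$ means $C_X=\{0\}$, which follows at once from the conditions in (c). Conversely, let $C_X=\{0\}$. Then $A_X$ has independent columns, and the projection of $\ker A$ to the coordinates outside $X$ meets the nonnegative orthant only at zero. By separation, this projection is orthogonal to a positive vector. Extended by zeros on $X$, that vector lies in the row space. ∎

Consequently, the minimum expected number of tests in two stages is
$$E_+(n,p)=\min_A\{m+\mathbf E\,d(A,X)\},\tag{1}$$
where $A$ ranges over binary matrices with $n$ columns. The set $\overline X$, and hence the second stage, can be found by linear programming.

We say that $A$ *resolves* $X$ if $d(A,X)=0$. In the language of [1], the syndrome is then complete. This property is preserved if $X$ is made smaller or the row space is made larger.

*Example 1:* For the pools $\{1,2\},\{3,4\},\{1,3\},\{2,4\}$, the kernel is spanned by $(1,-1,-1,1)$. A set is resolved unless it contains $\{1,4\}$ or $\{2,3\}$. In that case $\overline X=N_4$, but only one more test is needed.

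We shall use the matrix $V_s=(t^u)$, whose rows are indexed by $0\le u\le s$ and whose columns are indexed by an interval of integers $t$. A *run* of $X$ is a maximal set of consecutive elements of $X$. Let $\gamma(X)$ be the sum of $\lceil|I|/2\rceil$ over the runs $I$. The first two parts of the next lemma are a form of Gale's evenness condition [12].

*Lemma 2:*

(a) If $2\gamma(X)\le s$, then $V_s$ resolves $X$.

(b) If $V_s$ resolves $X$, then $2\gamma(X)\le s+2$.

(c) In the Bernoulli $p$-scheme on $N$ consecutive integers, for $0\le j\le N$,
$$P\{\gamma(X)>j\}=P\{\operatorname{Bin}(N-j,p)>j\}.$$

*Proof:* (a) Split each run into adjacent pairs and at most one singleton. Multiply the factors $(t-i)(t-i-1)$ for the pairs and $(t-i)^2$ for the singletons. The product has degree $2\gamma(X)$, vanishes on $X$, and is positive at all other integers. Also $|X|\le s$, so Lemma 1(c) applies.

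(b) If $X$ is the whole interval, then $|X|\le s+1$ and the claim holds. Otherwise, Lemma 1(c) gives a nonzero polynomial of degree at most $s$. It has an even number of zeros, counted with multiplicity, between the two neighbors of any interior run. At most two runs are not interior.

(c) Scan the interval from the left. Whenever an active item is found, count it and skip the next position. The final count is $\gamma(X)$, and the inspected positions are independent trials. The count exceeds $j$ exactly when $j+1$ successes occur within $N-j$ trials. ∎

Our results are expressed through
$$T=T(n,p)=2k\max\left\{\frac1{1+p},\ \frac{\ln(1/p)}{\ln k}\right\}\tag{2}$$
and
$$e_j=\ln\bigl(nP\{K\ge j\}\bigr),\qquad J=\max\{j:e_j\ge0\},\qquad S=\sum_{j=1}^J e_j.\tag{3}$$
We prove that $E_+(n,p)\sim T$ if $k\ge\ln^2n$, and that $E_+(n,p)\sim 2S/\ln J$ if $n^{-o(1)}\le k\le\ln^2n$.

Section III constructs the matrices, and Section IV proves matching bounds for all matrices. Section V evaluates the result and applies it to polytopes. Four special cases are
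$$E_+(n,p)\sim\left(\frac{\ln n}{\ln\ln n}\right)^2,\qquad\text{if }p=\frac1n,\tag{4}$$
$$E_+(n,p)\sim\frac{e^2+1}{2}\,\frac{(\ln n)^2}{\ln\ln n},\qquad\text{if }p=\frac{\ln n}{n},\tag{5}$$
$$E_+(n,p)\sim2\max\left\{1,\frac{\beta}{1-\beta}\right\}n^{1-\beta},\qquad\text{if }p=n^{-\beta},\ 0<\beta<1,\tag{6}$$
$$E_+(n,p)\sim\frac{2p}{1+p}\,n,\qquad\text{if }p\text{ is fixed}.\tag{7}$$

## III. UPPER BOUNDS TO THE EXPECTED NUMBER OF TESTS

Suppose the items are partitioned into $r$ *blocks*. A matrix *computes* a function $f:N_n\to\mathbb R$ if its row space contains $f\cdot1_C$ for every block $C$. The syndrome then determines all $r$ sums $\sum_{i\in C}f(i)x_i$. The functions computed by a matrix form a linear space.

We first show that integer coefficients of size almost $\sqrt r$ cost only about one pool per sum. The device adapts the many disjoint recovery sets of majority-logic and PIR codes [10]. Obtaining large coefficients from combinations of binary rows is also the principle behind [4] and [18].

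*Lemma 3:* Let $q$ be a prime with $q^2\ge r$, and let $R\le q$ be a positive integer. Every function $f:N_n\to\{0,\dots,R\}$ is computed by $q^2+Rq$ pools.

*Proof:* Assign distinct points of the plane $\mathbb F_q^2$ to the blocks, and let $v(i)$ be the point assigned to the block of $i$. Represent slopes of nonvertical lines by $0,\dots,q-1$. For each line $\lambda$ of slope $\sigma<R$, take the pool
$$U_\lambda=\{i:v(i)\in\lambda,\ \sigma<f(i)\}.$$
For each point $v$, take the pool $W_v$ of items $i$ such that $v(i)\ne v$ and the line through $v$ and $v(i)$ is nonvertical with slope less than $f(i)$. Then
$$\sum_{\lambda\ni v}1_{U_\lambda}(i)-1_{W_v}(i)=\begin{cases}f(i),&v(i)=v,\\0,&v(i)\ne v.\end{cases}$$
Indeed, in the first case $i$ is counted once for each of $f(i)$ slopes. In the second case, only the line joining $v$ and $v(i)$ can contribute, and $W_v$ cancels its contribution. ∎

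Larger coefficients could be split into digits, but rounding up the number of digits would lose a constant factor. The Chinese remainder theorem lets several functions share one digit. Write $\ln^+y=\max\{\ln y,0\}$.

*Lemma 4:* Suppose $\rho=2^{-h-1}R^{1/h}>1$. Any $h$ functions with integer values in $[0,F]$ lie in the span of at most
$$h+\left\lceil\frac{\ln^+(F/R)}{\ln\rho}\right\rceil$$
functions with integer values in $[0,R]$.

*Proof:* By Bertrand's postulate, choose primes $\pi_u\in(2^u\rho,2^{u+1}\rho]$ for $1\le u\le h$. They are distinct, exceed $2\rho$, and have product at most $R$.

Let the functions be $f_1,\dots,f_h$, and suppose $F>R$. For each item choose an integer $0\le c(i)<R$ with $c(i)\equiv-f_u(i)\pmod{\pi_u}$ for all $u$. Then
$$f_u=\pi_uf_u'-c,$$
where $f_u'$ has nonnegative integer values at most $(F+R)/(2\rho)\le F/\rho$. Retain $c$, and repeat with $f_1',\dots,f_h'$ until the bound is at most $R$. ∎

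*Theorem 1:* As $r\to\infty$, uniformly in $n$, $h$, and $F\ge1$, any $h$ functions with integer values in $[0,F]$ are computed by at most
$$(1+o(1))\,r\left(1+h\max\left\{1,\frac{2\ln F}{\ln r}\right\}\right)\tag{8}$$
pools.

*Proof:* Let $q$ be the least prime not below $\sqrt r$, and put $R=\lfloor q/\ln q\rfloor$. Then $q^2+Rq\sim r$ and $\ln R\sim\frac12\ln r$.

Divide the functions into at most $1+h/h_0$ groups of size at most $h_0=\lceil(\ln r)^{1/3}\rceil$. For a group of size $h'$, Lemma 4 applies with $\ln\rho\sim(\ln R)/h'$. It replaces the group by at most
$$1+(1+o(1))h'\max\{1,\ln F/\ln R\}$$
functions bounded by $R$. Apply Lemma 3 to each of them. ∎

The next construction uses at most about two sums per active item. To reach $T$, its coefficients must be no larger than about $p^{-1/2}$. For small $p$ we achieve this by placing the items on the edges of a small cyclic polytope. One strictly convex function per block then separates the items on each edge.

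*Theorem 2:* If $k=np\to\infty$, there are binary matrices $A$ with at most $(1+o(1))T$ rows such that, for large $k$,
$$P\{d(A,X)>0\}\le\frac1n+\exp\left(-\frac{k}{\ln^3k}\right).\tag{9}$$

*Proof:* Put
$$\ell=\ln k,\qquad\tau=\ell^{1/3},\qquad N=\lceil\tau/p\rceil,\qquad j=\left\lceil\frac{\tau+\tau^{3/4}}{1+p}\right\rceil.$$
Partition the items into $r=\lceil n/N\rceil\sim k/\tau$ blocks of size at most $N$. Note that $\ln r\sim\ell$ and $2jr\sim2k/(1+p)$. In each of two cases we define *good* blocks and show that every $z\in Q$ agrees with $x$ on them.

*Case 1: $p\ge\ell^{-7}$.* Let $t_i\in\{1,\dots,N\}$ be the position of $i$ in its block. Compute the functions $t_i^u$ for $0\le u\le2j$. Since $2j\ln N=o(\ell)$, Theorem 1 does this with $(1+o(1))2k/(1+p)$ pools. Call a block good if its set of active positions has $\gamma\le j$. Lemma 2(a) gives $z=x$ on such a block.

*Case 2: $p<\ell^{-7}$.* Divide each block as evenly as possible into $g=\lceil\ell^7\rceil$ *cells*, and let $c_i\in\{1,\dots,g\}$ be the cell of $i$. Put $L=\lceil2\sqrt N\rceil$. The number of coprime pairs in $\{1,\dots,L\}^2$ is at least
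$$L^2\Bigl(1-\sum_{u\ge2}u^{-2}\Bigr)\ge N.$$
Give the items of each block distinct coprime pairs $(a_i,b_i)$, and compute
$$f_u(i)=a_i(2c_i)^u+b_i(2c_i+1)^u\quad(0\le u\le2j),\qquad\phi(i)=\left\lceil L^4a_i^2/b_i\right\rceil.$$
The logarithms of the $f_u$ are at most $\frac12\ln(1/p)+o(\ell)$, so by (8) they require at most $(1+o(1))T$ pools. Since $\phi\le L^6$, it requires $O(T/\tau)$ more.

Call a block good if it has at most $j$ active items, all in different cells. Within a good block define
$$w_{2c}(z)=\sum_{i:\,c_i=c}a_iz_i,\qquad w_{2c+1}(z)=\sum_{i:\,c_i=c}b_iz_i.$$
The sums for the $f_u$ show that $V_{2j}w(z)=V_{2j}w(x)$. The support of $w(x)$ is a union of at most $j$ adjacent pairs, so $w(z)=w(x)$ by Lemma 2(a). In particular, $z$ vanishes on cells with no active item.

Now consider a cell with active item $i^*$. Put $\xi=a_{i^*}/b_{i^*}$ and write $\phi(i)=L^4a_i^2/b_i+\eta_i$, where $0\le\eta_i<1$. On this cell define
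$$\psi(i)=\frac{L^4(a_i-\xi b_i)^2}{b_i}+\eta_i-\eta_{i^*}\frac{b_i}{b_{i^*}}.$$
Then $\psi(i^*)=0$. For $i\ne i^*$ we have $|a_i-\xi b_i|\ge1/L$. The first term is then at least $L$ and the subtracted term is less than $L$, so $\psi(i)>0$.

The difference $\psi-\phi$ is a linear form in $(a_i,b_i)$. Since $w(z)=w(x)$, summing over the cell gives
$$\sum_i\phi(i)(z_i-x_i)=\sum_i\psi(i)(z_i-x_i)=\sum_i\psi(i)z_i\ge0.$$
The left sides add up to zero over the block, because $\phi$ is computed. Hence $z$ vanishes at every inactive item of the block, and $w(z)=w(x)$ gives $z=x$ there.

It remains to treat the bad blocks, in both cases. By Lemma 2(c) in Case 1, and directly in Case 2, the limit $j$ is exceeded only with the probability that a binomial variable of mean at most $\tau+1$ exceeds its mean by $\tau^{3/4}-2$ or more. This is $\exp(-\Omega(\sqrt\tau))$ by Bernstein's inequality. In Case 2, two active items share a cell with probability at most $(Np)^2/(2g)\le\ell^{-6}$. Thus a block is bad with probability at most $\ell^{-5}$ for large $k$.

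Let $X'$ be the set of active items in bad blocks. For a block $C$ and large $k$,
$$\mathbf E\,e^{2|X\cap C|/\tau}\le\exp\bigl((\tau+1)(e^{2/\tau}-1)\bigr)\le9.$$
By the Cauchy–Schwarz inequality, $\mathbf E\,e^{|X'\cap C|/\tau}\le1+3\ell^{-5/2}$. The blocks are independent, so for $\kappa=\lceil k/\ell^2\rceil$,
$$P\{|X'|>\kappa\}\le\exp\bigl(3r\ell^{-5/2}-\kappa/\tau\bigr)\le\exp(-k/\ell^3).$$

Add $\lceil2e(\kappa+1)\ln n\rceil$ random pools, each containing each item independently with probability $1/(\kappa+1)$. Their number is $o(T)$, because (2) implies
$$T\ge\frac{2k\ln n}{3\ln k}.\tag{10}$$
If $|X'|\le\kappa$, a given new pool contains $i$ and avoids $X'\setminus\{i\}$ with probability at least $1/(e(\kappa+1))$. Hence every item has such a pool, except with probability $1/n$.

Suppose this happens. The vector $z-x$ is nonnegative outside $X'$ and sums to zero on every pool. The pools of the items outside $X'$ show that it vanishes outside $X'$. The pools of the items in $X'$ then show that it vanishes everywhere. Averaging over the random pools gives a fixed matrix satisfying (9). ∎

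Since $d\le n$, Theorem 2 gives
$$E_+(n,p)\le(1+o(1))T,\qquad\text{if }k\ge\ln^2n.\tag{11}$$

We turn to the range
$$n^{-o(1)}\le k\le\ln^2n.\tag{12}$$
Here the quantities in (3) satisfy
$$J\to\infty,\qquad k-1\le J\le8\ln^2n,\qquad\tfrac12(J-1)\ln n\le S\le J\ln n.\tag{13}$$
The first relation holds because $P\{K\ge j\}\ge n^{-o(1)}$ for fixed $j$. The second follows from $P\{K\ge\lfloor k\rfloor\}\ge1/2$ and $P\{K\ge j\}\le(ek/j)^j$. For the third, binomial tails are log-concave, so $e_j\ge(1-j/J)\ln n$ for $j\le J$.

In this range, unusually large values of $K$ matter. We use independent layers of tests, each of which removes most inactive items when $K$ is below a prescribed value. A layer combines generalized concatenation [2] with the variance test for a singleton used in data streams [13].

*Lemma 5:* For each $0<\varepsilon<1$ there is an integer $\omega$ with the following property. For all sufficiently large $j$ and all $n$, there is a random binary matrix with at most $(1+\varepsilon)\omega j$ rows such that, whenever $|X|\le j$ and $i\notin X$,
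$$P\{i\in\overline X\}\le j^{-(1-\varepsilon)\omega/2}.$$

*Proof:* Fix a large integer $M$ and put
$$\omega=M^2,\quad\ell=\ln j,\quad\tau=\lceil\ell^9\rceil,\quad r=\lceil j/\tau\rceil,\quad g=M\tau,\quad B=\lfloor\sqrt j\rfloor,\quad U=\lceil\ell^2\rceil.$$
Give each item, independently and uniformly, one of $r$ blocks, a cell $c\in\{1,\dots,g\}$ in that block, and a label $t\in\{0,\dots,B^\omega-1\}$. Let $t_1,\dots,t_\omega$ be the base-$B$ digits of $t$. Define
$$\Phi_1=\Bigl\{t_1,\dots,t_\omega,\ \sum_\sigma t_\sigma^2\Bigr\},\qquad\nu_1=\lceil(1+1/M)\tau\rceil,$$
$$\Phi_u=\{t,t^2,\dots,t^{2u}\},\qquad\nu_u=\lceil2e\tau M^{1-u}+\ell^2\rceil\qquad(2\le u\le U).$$
Choose a prime $q$ with $g<q\le2g$. Use each cell as a pool, and compute the functions
$$(c^v\bmod q)\,\varphi(t),\qquad\varphi\in\Phi_u,\quad0\le v<\nu_u,\quad1\le u\le U.\tag{14}$$

The cells require $(1+o(1))Mj$ pools. By (8), the functions involving a single digit require $(1+1/M+o(1))\omega j$ pools, and those involving the sum of squares require $O(j)$. The others require
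$$O\Bigl(r\omega\sum_{u=2}^Uu^2\nu_u\Bigr)=O\bigl(r\omega(\tau/M+\ell^8)\bigr)=O(\omega j/M).$$
For large $j$ the total is $(1+O(1/M))\omega j$, with an absolute implied constant.

Let $Z_u$ count the cells in the block of $i$ that have at least $u$ active items. Call the block good if $Z_u\le\nu_u$ for $u\le U$ and $Z_{U+1}=0$. The Chernoff bound gives $P\{Z_1>\nu_1\}\le\exp(-\tau/(3M^2))$. An item falls in a given cell with probability at most $1/(Mj)$, so
$$P\{Z_u\ge\nu\}\le\binom g\nu M^{-u\nu}\le\left(\frac{e\tau M^{1-u}}\nu\right)^\nu.$$
Hence the block is good except with probability $\exp(-\Omega(\ell^2))$.

In a good block, let $w_{c,t}(z)$ be the total amount that $z$ gives to the items with cell $c$ and label $t$. We claim that $w(z)=w(x)$ for $z\in Q$. We use induction on the number $u$ of active items in a cell. For $u=0$, the cell's own pool proves the claim.

Let $u\ge1$ and $\varphi\in\Phi_u$. By induction,
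$$\delta_c=\sum_t\varphi(t)\bigl(w_{c,t}(z)-w_{c,t}(x)\bigr)$$
is nonzero for at most $\nu_u$ cells. By (14), $\sum_c(c^v\bmod q)\delta_c=0$ for $0\le v<\nu_u$. Any $\nu_u$ or fewer columns of this system are independent over $\mathbb R$, because their leading minor is a nonzero Vandermonde determinant modulo $q$. Thus all $\delta_c$ vanish.

If $u=1$ and the active label is $t^*$, this and the cell's own pool give
$$\sum_tw_{c,t}(z)\sum_\sigma(t_\sigma-t^*_\sigma)^2=0.$$
So the whole amount in the cell has label $t^*$, as required. If $u\ge2$, the moments of orders $0,\dots,2u$ agree, and Lemma 2(a) applies. This proves the claim.

Therefore $i\in\overline X$ only if its block is bad or its label equals that of an active item. The probability is at most $\exp(-\Omega(\ell^2))+jB^{-\omega}\le j^{2-\omega/2}$. Taking $M$ large completes the proof. ∎

*Theorem 3:* In the range (12), $E_+(n,p)\le(2+o(1))S/\ln J$.

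*Proof:* Fix $\varepsilon$ and take $\omega$ from Lemma 5. Put $J_1=\lceil J/\ln J\rceil$ and $\Delta=\frac12(1-\varepsilon)\omega\ln J_1$. For each integer $0\le t\le(\ln n)/\Delta$, take an independent matrix from Lemma 5 with parameter
$$j_t=\max\bigl\{J_1,\ |\{1\le j\le J:e_j\ge t\Delta\}|\bigr\}.$$
Stack these matrices. By (13), the number of rows is at most
$$(1+\varepsilon)\omega\left(\frac S\Delta+J+J_1\Bigl(1+\frac{\ln n}\Delta\Bigr)\right)=\left(\frac{1+\varepsilon}{1-\varepsilon}+o(1)\right)\frac{2S}{\ln J}.$$

Suppose $|X|=j\le J$. All layers with $t\le e_j/\Delta$ have $j_t\ge j$, so an inactive item belongs to $\overline X$ with probability at most $e^{-e_j}$. Averaging over $X$ and the layers,
$$\mathbf E\,d\le\mathbf E|\overline X|\le k+\sum_{j=0}^JP\{K=j\}\,ne^{-e_j}+nP\{K>J\}\le k+J+2.$$
This is $o(S/\ln J)$ by (13). Fix a choice of layers that is no worse than the average, and let $\varepsilon\to0$. ∎

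## IV. UNIVERSAL BOUNDS TO THE EXPECTED NUMBER OF TESTS

The bounds of this section hold for every first stage. We use McMullen's upper bound theorem [19]. It states that, for every $i$, an $s$-dimensional polytope with at most $n$ vertices has no more $i$-dimensional faces than the cyclic polytope
$$\operatorname{conv}\{(t,t^2,\dots,t^s):t\in N_n\}.$$
The cyclic polytope is simplicial, so by Lemma 1(c) the vertex sets of its proper faces are resolved by $V_s$. Part (b) below extends the counting argument of [6], [9] to allow a second stage.

*Theorem 4:* Fix $0<\varepsilon<1$ and let $k=np\to\infty$.

(a) For any real matrices $A$,
$$P\left\{m+d(A,X)\le(1-\varepsilon)\frac{2k}{1+p}\right\}\to0.$$

(b) For any binary matrices $A$,
$$P\{m+d(A,X)\le(1-\varepsilon)T\}\to0.$$

*Proof:* (a) Put $s=\lfloor(1-\varepsilon)2k/(1+p)\rfloor$. For large $k$ we have $2\le s\le n-2$, and we may assume $m\le s$. Append $s-m$ generic real rows, so that every submatrix $A_Y$ of nullity at most $s-m$ acquires independent columns. Every $X$ with $d(A,X)\le s-m$ is now resolved, as we see by taking $Y=\overline X$.

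Regard the columns as points of $\mathbb R^s$. By Lemma 1(c), the points of a resolved set are affinely independent, and some affine function vanishes on them and is positive at all other points. Both properties survive a sufficiently small perturbation of the points, since independence allows the function to be adjusted continuously.

We may therefore move the points into general position. Each nonempty resolved set $X$ is then the vertex set of an $(|X|-1)$-dimensional face of an $s$-dimensional polytope with at most $n$ vertices.

Sets of equal size have equal probability. Put $j=\lfloor s/2\rfloor+1$. The upper bound theorem and Lemma 2(b), (c) bound the probability in question by
$$P\{\gamma(X)\le j\}=P\{\operatorname{Bin}(n-j,p)\le j\}.$$
This binomial variable has mean at least $j+\varepsilon k-2$ and variance at most $k$. Chebyshev's inequality proves (a).

(b) By (a), we may assume $T=2k\ln(1/p)/\ln k$, in which case $p\to0$. We may also assume $m\le(1-\varepsilon)T$. Since $d$ depends only on the support, take $x=1_X$.

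Each coordinate of $Ax$ has variance at most $k$. Let $y_0$ be the coordinatewise integer part of $\mathbf E\,Ax$. With probability $1-o(1)$,
$$\|Ax-y_0\|_1\le m\sqrt k\ln k\qquad\text{and}\qquad|X|\ge(1-\varepsilon/2)k.$$
The number of integer syndromes satisfying the first condition is at most
$$\bigl(2e(1+\sqrt k\ln k)\bigr)^m\le p^{-(1-\varepsilon+o(1))k}.$$
An affine space of dimension $d$ contains at most $2^d$ binary vectors. So a syndrome with $d\le T$ arises from at most $2^T=p^{-o(k)}$ sets $X$. Each set satisfying the second condition has probability at most $p^{(1-\varepsilon/2)k}$. The required probability is therefore at most $o(1)+p^{(\varepsilon/2-o(1))k}$. ∎

The lower bounds of [1] for small $p$ select one value of $K$. For additive tests the contributions of different values add up, because a known summand can be subtracted from a syndrome. The entropy identity that expresses this is familiar from random walks on groups [16].

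*Theorem 5:* For any binary matrix $A$, put $W=m+\mathbf E\,d(A,X)$. Then
$$\frac m2\ln\left(2\pi e\Bigl(\frac J4+\frac1{12}\Bigr)\right)\ge S-J\ln W.\tag{15}$$
In particular, $E_+(n,p)\ge(2-o(1))S/\ln J$ in the range (12).

*Proof:* Let $\alpha_j$ be the average of $|\overline X|$ over the $j$-element sets $X$. By Lemma 1(a), $\alpha_j$ is nondecreasing and $|\overline X|\le m+d$. Hence $\alpha_jP\{K\ge j\}\le W$.

Choose independent uniform items $I_1,I_2,\dots$, and let $Y_j$ be the sum of the columns of $A$ indexed by $I_1,\dots,I_j$. This is the syndrome of a nonnegative vector with support $X_j=\{I_1,\dots,I_j\}$. It determines $\overline{X_j}$, which contains $I_j$. The set $X_j$ can be enlarged to a uniform $j$-element set, so
$$H(I_j\mid Y_j)\le\ln\mathbf E|\overline{X_j}|\le\ln\alpha_j.$$
Since $H(Y_j\mid I_j)=H(Y_{j-1})$, we obtain
$$H(Y_j)-H(Y_{j-1})=\ln n-H(I_j\mid Y_j)\ge e_j-\ln W.$$
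Sum over $1\le j\le J$. Each coordinate of $Y_J$ is an integer variable of variance at most $J/4$, and so has entropy at most $\frac12\ln(2\pi e(J/4+1/12))$. This proves (15).

For an optimal matrix in the range (12), Theorem 3 and (13) give $W=O(\ln^3n)$. Thus $J\ln W=o(S)$, and the last assertion follows. ∎

## V. ASYMPTOTIC BEHAVIOR OF THE OPTIMUM AND FACES OF 0/1-POLYTOPES

For $c>0$, let $\mu=\mu(c)$ be the unique zero in $(c,\infty)$ of
$$f(y)=1+y-c-y\ln(y/c).$$
This is the number called $\mu_1(c)$ in [1].

*Theorem 6:* Let $n\to\infty$.

(a) If $np/\ln n\to\infty$, then
$$E_+(n,p)\sim2np\max\left\{\frac1{1+p},\ \frac{\ln(1/p)}{\ln np}\right\}.$$

(b) If $np/\ln n\to c\in(0,\infty)$, then
$$E_+(n,p)\sim\left(\mu+\frac{(\mu-c)^2}2\right)\frac{(\ln n)^2}{\ln\ln n}.$$

(c) If $np/\ln n\to0$ and $p\ge n^{-1-o(1)}$, then
$$E_+(n,p)\sim\frac{J_0\ln n}{\ln J_0},\qquad\text{where }J_0=\frac{\ln n}{\ln\bigl((\ln n)/(np)\bigr)}.$$

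*Proof:* For $k\ge\ln^2n$, the result follows from (11) and Theorem 4(b). In the range (12), Theorems 3 and 5 give $E_+(n,p)\sim2S/\ln J$, and it remains to evaluate $S$ and $J$.

For $j\le k$ we have $e_j=\ln n+O(1)$. For $k<j\le\ln^3n$, the Chernoff bound and Stirling's formula give
$$e_j=\ln n-j\ln(j/k)+j-k+O(\ln\ln n).\tag{16}$$

In case (a), it follows that $J\sim k$ and $S\sim k\ln n$. Hence $2S/\ln J\sim T$.

In case (b), put $j=y\ln n$. Then $e_j=(f(y)+o(1))\ln n$ for bounded $y\ge c$. Thus $J\sim\mu\ln n$ and
$$\frac S{\ln^2n}\to c+\int_c^\mu f(y)\,dy=\frac\mu2+\frac{(\mu-c)^2}4,$$
where the last equality uses $f(\mu)=0$.

In case (c), put $j=yJ_0$. Then (16) gives $e_j=(1-y+o(1))\ln n$, uniformly for $y$ in compact subsets of $(0,\infty)$. Hence $J\sim J_0$ and $S\sim\frac12J_0\ln n$. ∎

Relations (4)–(7) follow, with $\mu(1)=e$ in (5). For $p\ge n^{-1/2}$ we have $T\sim2np/(1+p)$. By Theorem 4(a), arbitrary real coefficients then offer no asymptotic advantage over pools. For $p=n^{-\beta}$ with $1/2\le\beta<1$, the optimum equals the nonadaptive bound of [6] for a known number of unit amounts.

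The results also have a geometric form. A *0/1-polytope in $\mathbb R^m$* is the convex hull of a subset of $\{0,1\}^m$.

*Corollary 1:* Let $k\to\infty$ through integers with $k\le n/2$, and put $T=T(n,k/n)$. There are 0/1-polytopes in $\mathbb R^m$ with $n$ vertices and $m\sim T$ in which a fraction $1-o(1)$ of the $k$-sets of vertices are vertex sets of simplex faces. If $m\le(1-\varepsilon)T$ for a fixed $\varepsilon>0$, this fraction is $o(1)$ for every 0/1-polytope in $\mathbb R^m$ with $n$ vertices.

*Proof:* Write the vertices as columns and append a row of ones. By Lemma 1(c), the vertex sets of simplex faces are exactly the resolved sets. The fraction $\theta_j$ of resolved $j$-sets is nonincreasing in $j$.

Put $p_\pm=(k\pm k^{2/3})/n$, so that $T(n,p_\pm)\sim T$. By Chebyshev's inequality,
$$P_{p_+}\{X\text{ is resolved}\}-o(1)\le\theta_k\le P_{p_-}\{X\text{ is resolved}\}+o(1).$$
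Theorem 4(b) gives the second assertion. For the first, use Theorem 2 with $p_+$, and append $\lceil\log_2n\rceil$ rows to make the columns distinct. Their number is $o(T)$ by (10). ∎

Taking $n=m^2$ gives the example in the abstract. By Theorem 4(a), its constant $1/2$ could not be improved even with unrestricted real vertices.

We can also compare two stages with arbitrarily many. Let $np/\ln n\to\infty$, and consider any adaptive algorithm that is correct on all of $\mathbb R_+^n$. It needs at least $K$ tests, since otherwise $x$ could be perturbed within its support without changing any answer. On unit amounts, given $K$, its answers form a $(K+1)$-ary prefix code for the $\binom nK$ supports. Its expected number of tests on these inputs is therefore at least
$$(1-o(1))\,k\max\left\{1,\frac{\ln(1/p)}{\ln k}\right\}\ge\left(\frac12-o(1)\right)E_+(n,p).$$
Thus further stages can save at most a factor of two on these inputs.

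We have not determined the constant for $p=n^{-1-\alpha}$ with fixed $\alpha>0$, where $J$ stays bounded. Our construction also leaves open the sharp threshold in Corollary 1 when every $k$-set is required to span a face.

## REFERENCES

[1] T. Berger and V. I. Levenshtein, "Asymptotic efficiency of two-stage disjunctive testing," *IEEE Trans. Inform. Theory*, vol. 48, pp. 1741–1749, 2002.

[2] E. L. Blokh and V. V. Zyablov, "Coding of generalized concatenated codes," *Probl. Inform. Transm.*, vol. 10, 1974.

[3] N. H. Bshouty and H. Mazzawi, "On parity check (0,1)-matrix over $\mathbb Z_p$," in *Proc. ACM–SIAM Symp. Discrete Algorithms*, 2011.

[4] D. G. Cantor and W. H. Mills, "Determination of a subset from certain combinatorial properties," *Canad. J. Math.*, vol. 18, 1966.

[5] S.-S. Choi, "Polynomial time optimal query algorithms for finding graphs with arbitrary real weights," in *Proc. Conf. Learning Theory*, 2013.

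[6] A. G. Djackov, "On a search model of false coins," in *Topics in Information Theory* (Keszthely, 1975), Colloq. Math. Soc. János Bolyai, vol. 16.

[7] D. L. Donoho and J. Tanner, "Sparse nonnegative solution of underdetermined linear equations by linear programming," *Proc. Nat. Acad. Sci. USA*, vol. 102, 2005.

[8] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, 2009.

[9] P. Erdős and A. Rényi, "On two problems of information theory," *Publ. Math. Inst. Hungar. Acad. Sci.*, vol. 8, 1963.

[10] A. Fazeli, A. Vardy, and E. Yaakobi, "Codes for distributed PIR with low storage overhead," in *Proc. IEEE Int. Symp. Information Theory*, 2015.

[11] U. Feige and A. Lellouche, "Quantitative group testing and the rank of random matrices," arXiv:2006.09074, 2020.

[12] D. Gale, "Neighborly and cyclic polytopes," in *Proc. Symp. Pure Math.*, vol. 7, 1963.

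[13] S. Ganguly, "Counting distinct items over update streams," *Theoret. Comput. Sci.*, vol. 378, 2007.

[14] O. Gebhard, M. Hahn-Klimroth, D. Kaaser, and P. Loick, "Quantitative group testing in the sublinear regime," arXiv:1905.01458, 2019.

[15] M. Hahn-Klimroth and N. Müller, "Near optimal efficient decoding from pooled data," in *Proc. Conf. Learning Theory*, 2022; arXiv:2108.04342.

[16] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: Boundary and entropy," *Ann. Probab.*, vol. 11, 1983.

[17] M. A. Khajehnejad, A. G. Dimakis, W. Xu, and B. Hassibi, "Sparse recovery of nonnegative signals with minimal expansion," *IEEE Trans. Signal Processing*, vol. 59, 2011.

[18] B. Lindström, "On a combinatory detection problem I," *Publ. Math. Inst. Hungar. Acad. Sci.*, vol. 9, 1964.

[19] P. McMullen, "The maximum numbers of faces of a convex polytope," *Mathematika*, vol. 17, pp. 179–184, 1970.

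[20] S. Mendelson, A. Pajor, and N. Tomczak-Jaegermann, "Reconstruction and subgaussian operators in asymptotic geometric analysis," *Geom. Funct. Anal.*, vol. 17, 2007.

[21] M. Mézard and C. Toninelli, "Group testing with random pools: Optimal two-stage algorithms," *IEEE Trans. Inform. Theory*, vol. 57, 2011; arXiv:0706.3104.
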